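\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Reciprocal Degrees and Optimal Pinning Control of Annealed Networks: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing which nodes of a network to pin leads to the problem of maximizing the smallest eigenvalue of a grounded Laplacian. For the annealed approximation, a theorem of Liu, Fan, Pan and L\"u asserts that the optimal pinning set consists of complete low-degree layers and the nodes of highest degree. That statement is false: we give a 15-node network on which the prescribed set is the worst choice. We prove a corrected theorem for the same model, for all positive degree sequences and all budgets $c$ that leave some nodes pinned and some free. A set is optimal exactly when it consists of $c$ nodes whose reciprocal degrees are farthest from $1/(2\lambda_c^*)$, where $\lambda_c^*$ is the optimal eigenvalue. The proof uses one matrix congruence and one completed square. It gives the split into lowest- and highest-degree nodes, a threshold that is monotone in the budget, and an exact algorithm that computes no eigenvalues. In the same model, the original recursion finds the best set built from complete layers and attains at least $3/4$ of the optimum. This constant is sharp.
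\end{abstract}

\begin{IEEEkeywords}
Pinning control, grounded Laplacian, annealed approximation, degree sequence, rank-one perturbation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} networked systems work properly only when their units move in synchrony~\cite{arenas}. Pinning control enforces a common trajectory through feedback at some of the nodes. A standard measure of its strength is the smallest eigenvalue of the Laplacian after the rows and columns of the pinned nodes are deleted~\cite{hliu}.

Early selection rules favored nodes of high degree~\cite{wangchen}. Later studies found that low-degree nodes can do better when a large fraction of the network is pinned~\cite{yang,hliu}, and fast greedy methods were developed for general graphs~\cite{rwang}. The work closest to ours is that of Liu, Fan, Pan and L\"u~\cite{source}, who pose the problem under the annealed approximation~\cite{pastor}. Their main theorem states that the optimum consists of all nodes up to a threshold degree together with the nodes of highest degree, and that the threshold is non-decreasing in the budget. Their proof passes through an exchange theorem, three lemmas, a proposition and five corollaries. We know of no other proof and of no earlier correction.

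Here we give a short solution of the annealed problem. It is not a proof of \cite[Theorem~1]{source} as printed, because that statement is false: the optimum may have to pin only part of a low-degree layer. Once partial layers are allowed, the structure proposed in~\cite{source} holds with no added hypothesis on the network.

The idea is to fix the spectral parameter at its optimal value. The objective then becomes a sum of node weights, and the best free set consists of the lightest nodes. A node's weight grows with the distance of its reciprocal degree from a single point, so the lightest nodes are consecutive in the degree order. All budgets are handled at once.

Section~\ref{sec:theory} contains the counterexample, the corrected theorem and its proof, followed by an analysis of the algorithms. Section~\ref{sec:examples} works through small networks. Section~\ref{sec:discussion} locates the error in the earlier argument, and Section~\ref{sec:conclusion} concludes.

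\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries and Problem Formulation}

\subsubsection{Pinning in the Annealed Model}
Number the nodes so that $0<d_1\le\dots\le d_N$, and put $K=\sum_n d_n$. The proofs allow any positive real numbers as degrees. Throughout, the budget satisfies $1\le c<N$, and $m=N-c$. A pinning set $P$ of size $c$ leaves a free set $F$ of size $m$, with annealed grounded Laplacian
\begin{equation}
\mathcal L_F=\mathbf D_F-\frac1K\,\mathbf d_F\mathbf d_F^{\top}.
\end{equation}
Here $\mathbf d_F=(d_n)_{n\in F}$ and $\mathbf D_F=\operatorname{diag}(\mathbf d_F)$. Write $\lambda(F)$ for its smallest eigenvalue. As in~\cite{source}, $P$ and $F$ are \emph{optimal} if they attain
\begin{equation}
\lambda_c^*=\max_{|F|=m}\lambda(F).
\end{equation}
Two sets are \emph{equivalent} if they have the same degrees, counted with multiplicity. The model cannot distinguish such sets.

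For $0\le j\le c$, define the \emph{window}
\[
F_{c,j}=\{j+1,\dots,j+m\}.
\]
Its complement $P_{c,j}$ consists of the $j$ lowest-degree and the $c-j$ highest-degree nodes.

\subsubsection{The Layered Rule and a Counterexample}
A \emph{layer} is the set of all nodes of one degree. Let $\gamma_1,\gamma_2,\dots$ be the layer sizes in increasing order of degree, and let $\alpha(k)=\gamma_1+\dots+\gamma_k$, with $\alpha(0)=0$. We call the sets $P_{c,\alpha(k)}$ with $\alpha(k)\le c$ \emph{layered}. In this notation, \cite[Theorem~1]{source} makes three assertions.
\begin{itemize}
\item The optimum is a layered set, with threshold $k_c$.
\item If $c<\gamma_1$, the optimum is $P_{c,0}$. If $c=\gamma_1=1$, it is $P_{1,0}$ or $P_{1,1}$.
\item The threshold is non-decreasing, and $k_{c+1}$ is the best choice among the $k\ge k_c$ with $\alpha(k)\le c+1$.
\end{itemize}
We refer to the last rule, started from $k_0=0$, as the \emph{layered recursion}.

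\begin{proposition}\label{prop:counter}
There are a connected simple graph on $15$ nodes and a budget $c<\gamma_1$ for which no layered set is optimal.
\end{proposition}

\begin{proof}
For $q\ge3$, form $G_q$ from a cycle of length $q$ by attaching a triangle, with two new nodes, at each node of the cycle. It has $2q$ nodes of degree $2$ and $q$ nodes of degree $4$, so $K=8q$. Take $q=5$ and $c=9<\gamma_1=10$.

The only layered set is $P_{9,0}$. It leaves six nodes of degree $2$ free, so $\mathcal L_F=2I-\frac1{10}\mathbf 1\mathbf 1^\top$ and $\lambda(F)=7/5$.

Pinning nine nodes of degree $2$ instead gives $\mathbf d_F=(2,4,4,4,4,4)^\top$. The zero-sum vectors supported on the last five coordinates give the eigenvalue $4$ four times. The vector $(5,2,2,2,2,2)^\top$ has eigenvalue $3/2$, and $(-2,1,1,1,1,1)^\top$ has eigenvalue $12/5$. Hence $\lambda(F)=3/2>7/5$.
\end{proof}

\subsection{Optimal Pinning Strategy}

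For $t\ge0$, define the weight of a node and of a set by
\begin{equation}
w_t(d)=\frac{d^2}{d-t},\qquad W_t(F)=\sum_{n\in F}w_t(d_n),
\end{equation}
with $w_t(d)=+\infty$ when $d\le t$. Also put
\begin{equation}
h(a,b)=\Bigl(\frac1a+\frac1b\Bigr)^{-1},\qquad h_{c,i}=h(d_i,d_{N-c+i})
\end{equation}
for $1\le i\le c$. Since $h$ increases in both arguments, $h_{c,i}$ is non-decreasing in $i$ and non-increasing in $c$.

\begin{theorem}[Optimal pinning in the annealed model]\label{thm:main}
Let $0<d_1\le\dots\le d_N$ and $1\le c<N$. Let $j_c$ be the number of indices $i$ with $h_{c,i}<\lambda_c^*$.
\begin{enumerate}
\item[(i)] \textbf{Optimality condition:} A pinning set is optimal if and only if it consists of $c$ nodes whose reciprocal degrees are farthest from $1/(2\lambda_c^*)$, with ties broken arbitrarily. Every optimal set is equivalent to some $P_{c,j}$, and $P_{c,j_c}$ is optimal. It is the only optimum up to equivalence, unless $\lambda_c^*=h_{c,i}$ for some $i$ with $d_i<d_{m+i}$.

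\item[(ii)] \textbf{Special cases:} The $c$ highest-degree nodes are optimal if $\lambda_c^*\le h_{c,1}$. When $d_1<d_{m+1}$, this condition is also necessary. For $c=1$, a node of highest degree is always optimal.

\item[(iii)] \textbf{Monotonicity and construction:} The threshold $j_c$ is non-decreasing in $c$. For $1\le i\le c$,
\begin{equation}\label{eq:test}
i\le j_c\iff W_{h_{c,i}}(F_{c,i})<K.
\end{equation}
\end{enumerate}
\end{theorem}

The optimum thus consists of some complete low-degree layers, possibly part of the next layer, and the highest-degree nodes. The right side of~\eqref{eq:test} involves only the degrees, so $j_c$ can be found without knowing $\lambda_c^*$. The next subsection contains the whole proof.

\subsection{Two Useful Properties}

\subsubsection{From Eigenvalues to Weights}
The first property is a sign form of the classical secular equation for a rank-one modification~\cite{golub}. Its equality case is equivalent to the characteristic equation in \cite[Lemma~1]{source}.

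\begin{lemma}\label{lem:sign}
For nonempty $F$ and $t\ge0$, the quantities $\lambda(F)-t$ and $K-W_t(F)$ are both positive, both zero, or both negative.
\end{lemma}

\begin{proof}
If $d_n\le t$ for some $n\in F$, then $\mathcal L_F-tI$ has a negative diagonal entry, and both quantities are negative. Otherwise let $S=(\mathbf D_F-tI)^{-1/2}$ and $\mathbf u=S\mathbf d_F/\sqrt K$. Then
\[
S(\mathcal L_F-tI)S=I-\mathbf u\mathbf u^\top .
\]
The right side has smallest eigenvalue $1-\|\mathbf u\|^2=1-W_t(F)/K$, and congruence preserves the sign of the smallest eigenvalue.
\end{proof}

Taking $t=0$ shows that $\lambda(F)>0$ whenever some node is pinned.

\subsubsection{From Weights to Distances}
For $t>0$, let $\rho_t(d)=\bigl(\frac1d-\frac1{2t}\bigr)^2$. Completing the square in $1/d-t/d^2$ gives
\begin{equation}\label{eq:square}
\frac1{w_t(d)}=\max\Bigl\{0,\ \frac1{4t}-t\rho_t(d)\Bigr\},
\end{equation}
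and factoring a difference of squares gives
\begin{equation}\label{eq:diff}
\rho_t(a)-\rho_t(b)=\Bigl(\frac1a-\frac1b\Bigr)\Bigl(\frac1{h(a,b)}-\frac1t\Bigr).
\end{equation}
Call $F$ \emph{$t$-central} if it minimizes $\sum_{n\in F}\rho_t(d_n)$ among sets of size $m$. Equivalently, $F$ consists of $m$ nodes whose reciprocal degrees are nearest to $1/(2t)$.

By~\eqref{eq:square}, $w_t$ is a non-decreasing function of $\rho_t$, strictly increasing as long as it is finite. So central sets minimize $W_t$ among sets of size $m$, and they are the only minimizers when the minimum is finite.

\begin{lemma}\label{lem:window}
Every $t$-central set is equivalent to a window. If $h_{c,i}\le t$ for all $i\le j$ and $h_{c,i}\ge t$ for all $i>j$, then $F_{c,j}$ is $t$-central. It is then the only one up to equivalence, unless $t=h_{c,i}$ for some $i$ with $d_i<d_{m+i}$.
\end{lemma}

\begin{proof}
A point strictly between two others is strictly nearer to $1/(2t)$ than at least one of them. A central set therefore contains every node whose degree lies strictly between two of its degrees, which proves the first claim.

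Passing from $F_{c,i-1}$ to $F_{c,i}$ lowers the sum of $\rho_t$ by $\rho_t(d_i)-\rho_t(d_{m+i})$. By~\eqref{eq:diff}, this amount is nonnegative for $i\le j$ and nonpositive for $i>j$, so the sum is least at $F_{c,j}$. Outside the stated exception, the amount vanishes only when $d_i=d_{m+i}$, and then the two windows are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $t=\lambda_c^*$. By Lemma~\ref{lem:sign}, every $F$ of size $m$ has $W_t(F)\ge K$, with equality exactly when $F$ is optimal. The optimal free sets are thus the minimizers of $W_t$, which are the $t$-central sets. Lemma~\ref{lem:window} with $j=j_c$ gives the remaining claims.

(iii) Deleting a node from $F$ cannot raise $W_t(F)$, so $\lambda_{c+1}^*\ge\lambda_c^*$ by Lemma~\ref{lem:sign}. Since $h_{c+1,i}\le h_{c,i}$, it follows that $j_{c+1}\ge j_c$.

Now put $t=h_{c,i}$. Then $i\le j_c$ means $\lambda_c^*>t$, which holds exactly when some $F$ of size $m$ has $W_t(F)<K$. By Lemma~\ref{lem:window}, $F_{c,i}$ minimizes $W_t$. This proves~\eqref{eq:test}.

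(ii) If $\lambda_c^*\le h_{c,1}$, then $j_c=0$. If $\lambda_c^*>h_{c,1}$ and $d_1<d_{m+1}$, then~\eqref{eq:diff} gives $\rho_t(d_{m+1})<\rho_t(d_1)$ at $t=\lambda_c^*$, so $F_{c,0}$ is not optimal. Finally, let $c=1$ and $t=h(d_1,d_N)$. Then $w_t(d_N)=d_1+d_N$, and $w_t(d_n)\ge d_n$ for all $n$. Hence $W_t(F_{1,1})\ge K$, and $j_1=0$ by~\eqref{eq:test}.
\end{proof}

\subsection{Algorithm and Complexity Analysis}

\subsubsection{An Exact Algorithm}
Start with $j=0$ and take the budgets $c=1,\dots,c_{\max}$ in order. At each budget, increase $j$ by one as long as $j<c$ and the inequality in~\eqref{eq:test} holds for $i=j+1$. Then output $P_{c,j}$.

By Theorem~\ref{thm:main}(iii), the output is the optimal set $P_{c,j_c}$. At most $c_{\max}$ tests succeed in total, and at most one fails per budget. Once the degrees are sorted, the procedure uses $\mathcal O(c_{\max}N)$ arithmetic operations and comparisons.

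\subsubsection{What the Layered Recursion Achieves}
The next result is not needed for Theorem~\ref{thm:main}. It shows that the third assertion of~\cite{source} is correct when only layered sets compete, and it bounds the cost of that restriction.

\begin{theorem}\label{thm:layered}
In the annealed model, for all positive degrees and all budgets $1\le c<N$:
\begin{enumerate}
\item[(a)] the layered recursion returns a best layered set, however ties are broken;
\item[(b)] the eigenvalue of this set is at least $\frac34\lambda_c^*$.
\end{enumerate}
The constant $\frac34$ cannot be increased, even for degree sequences of connected simple graphs.
\end{theorem}

\begin{proof}
We use a consequence of~\eqref{eq:square} and~\eqref{eq:diff}. For $a\le b$,
\begin{equation}\label{eq:compare}
\begin{aligned}
w_t(a)&\le w_t(b)&&\text{if } 0<t\le h(a,b),\\
w_t(a)&\ge w_t(b)&&\text{if } t\ge h(a,b).
\end{aligned}
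\end{equation}

(a) Let $j<j'\le c\le N-2$. Put $A=F_{c,j}$, $B=F_{c,j'}$, $A'=F_{c+1,j}$ and $B'=F_{c+1,j'}$. We show that $\lambda(B)\ge\lambda(A)$ implies $\lambda(B')\ge\lambda(A')$. A best threshold at budget $c$ then remains at least as good as every smaller one at budget $c+1$, and (a) follows by induction.

The sets $A'$ and $B'$ arise from $A$ and $B$ by deleting their last nodes, of degrees $a=d_{j+m}\le b=d_{j'+m}$. Put $t=\lambda(A')$, so that $\lambda(A)\le t<d_{j+1}$. By Lemma~\ref{lem:sign}, it suffices to prove $W_t(B')\le W_t(A')$.

If $t\ge h(a,b)$, then $t\ge h(d_{j+i},d_{j'+i})$ for $1\le i<m$, and~\eqref{eq:compare} gives the inequality term by term.

Suppose $t<h(a,b)$. For $d>\tau$, the derivative $\partial_\tau w_\tau(d)=(1-\tau/d)^{-2}$ is non-increasing in $d$. Hence $W_\tau(A)-W_\tau(B)$ is non-decreasing for $0\le\tau\le t$. It is nonnegative at $\tau=\lambda(A)$ by Lemma~\ref{lem:sign}, so $W_t(B)\le W_t(A)$. Since $w_t(b)\ge w_t(a)$, deleting the last nodes preserves the inequality.

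(b) Put $t=\lambda_c^*$. We claim that
\begin{equation}\label{eq:round}
w_{3t/4}(a)\le w_t(b)\qquad\text{whenever } t<a\le b.
\end{equation}
If $a\le3t$, then $(a-t)(a-3t)\le0$ rearranges to $w_{3t/4}(a)\le4t$, and $4t\le w_t(b)$ by~\eqref{eq:square}. If $a>3t$, then $h(a,b)\ge a/2>t$, so $w_{3t/4}(a)\le w_t(a)\le w_t(b)$.

Let $k$ be the largest index with $\alpha(k)\le j_c$. Then $d_{\alpha(k)+1}=d_{j_c+1}>t$. Apply~\eqref{eq:round} to $a=d_{\alpha(k)+i}$ and $b=d_{j_c+i}$, and sum over $1\le i\le m$:
\[
W_{3t/4}(F_{c,\alpha(k)})\le W_t(F_{c,j_c})=K.
\]
By Lemma~\ref{lem:sign}, $\lambda(F_{c,\alpha(k)})\ge\frac34t$, and (b) follows from (a).

For sharpness, take $G_q$ with $c=2q-1$. The only layered set leaves $q+1$ nodes of degree $2$ free and has eigenvalue $\frac32-\frac1{2q}$. For each fixed $0<t<2$ and all large $q$,
\[
W_t(F_{c,c})=\frac4{2-t}+\frac{16q}{4-t}<8q,
\]
so $\lambda_c^*>t$. The ratio therefore tends to $\frac34$.
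\end{proof}

\section{Numerical Examples}\label{sec:examples}

\subsection{Complete Enumeration on a Small Network}

Consider $G_5$ with $c=9$. Up to equivalence, a free set is determined by the number $r$ of its nodes of degree $4$. Clearing denominators in $W_t(F)=40$ shows that $\lambda(F)$ is the smaller root of
\[
10t^2-(54-3r)t+56-4r=0.
\]
Table~\ref{tab:enum} lists all cases. The layered rule selects $r=0$, the worst of the six.

\begin{table}[htbp]
\caption{Annealed eigenvalues for $G_5$ at budget $c=9$.}
\label{tab:enum}
\centering
\begin{tabular}{c|cccccc}
\toprule
$r$ & 0 & 1 & 2 & 3 & 4 & 5\\
\midrule
$\lambda(F)$ & 1.400 & 1.409 & 1.420 & 1.436 & 1.460 & \textbf{1.500}\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} finds the optimum directly. At $t=h(2,4)=4/3$, every node of $G_q$ has weight $6$. So nodes of degree $2$ are left free first when $6m>8q$, and nodes of degree $4$ when $6m<8q$. In $G_5$, the optimum pins all five nodes of degree $4$ at $c=8$ and none at $c=9$. The abrupt change that \cite{source} calls chaotic dependence thus does occur for the true annealed optimum. In $G_3$ with $c=5$ we have $6m=8q$ and every set is optimal, so the exception to uniqueness is needed.

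\subsection{Large Networks With a Fixed Budget}

The layered rule can also fail when the pinned fraction is arbitrarily small. Take two adjacent hubs with $r\ge1$ common neighbors of degree $2$, and attach two leaves to each hub. Then $N=r+6$, $K=4r+10$ and $\gamma_1=4$. For $c=3$ we have $h_{3,1}=h(1,2)=2/3$, and
\[
W_{2/3}(F_{3,1})=3(r+3)<K.
\]
By parts (ii) and (iii) of Theorem~\ref{thm:main}, the three highest-degree nodes, which form the only layered set, are not optimal.

\section{Discussion}\label{sec:discussion}

The argument in~\cite{source} rests on its Theorem~2. That theorem says that pinning a free node $f$ and releasing a pinned node $p$ with $d_p<d_f$ raises the eigenvalue, provided the minimum free degree is unchanged. By Lemma~\ref{lem:sign}, the exchange helps exactly when $w_t(d_p)<w_t(d_f)$ at $t=\lambda(F)$. By~\eqref{eq:square} and~\eqref{eq:diff}, this means
\begin{equation}
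\lambda(F)<\frac{d_pd_f}{d_p+d_f}.
\end{equation}
The proviso does not imply this inequality. Each step to the left in Table~\ref{tab:enum} satisfies the proviso and lowers the eigenvalue.

The present proof is shorter because it compares all sets at one value of $t$, where the nodes have a single ranking. It needs no induction on the budget and no separate treatment of small budgets or of individual layers. The general devices are known. Making an objective additive by fixing its optimal value is standard in fractional programming~\cite{dinkelbach}, and testing the parameter where two weights cross is the idea of parametric search~\cite{megiddo}. The annealed formulation of the pinning problem, and the picture of a two-ended optimum with a monotone threshold, come from~\cite{source}.

\section{Conclusion and Future Work}\label{sec:conclusion}

In the annealed model, the optimal free nodes are those whose reciprocal degrees are nearest to $1/(2\lambda_c^*)$. This rule replaces the complete-layer statement of~\cite{source} and keeps its two-ended structure and monotonicity. Insisting on complete layers loses at most a quarter of the optimal eigenvalue.

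All of these results concern the annealed matrix. They give no guarantee for the Laplacian of a particular graph with the same degrees. A natural next step is to determine the random graph ensembles for which the annealed optimum remains nearly optimal.

\end{document}
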